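# Lexicographic on Linear States, or Universal: A Dichotomy for Belief Revision Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated belief revision can simulate a Turing machine if the operator is designed for that machine. We determine which operators compute without being designed to, for a broad class of operators on total preorders. The class consists of all methods that satisfy the AGM and Darwiche-Pearl postulates, are language independent, and reorder worlds without regard to less plausible ones. It has continuum many members, including natural, restrained and lexicographic revision. We show that each member either agrees with lexicographic revision on all linear orders or is universal. In the second case, fixed sequences of inputs make it execute arbitrary Boolean programs in place, with two worlds per bit and constant overhead per instruction. Repeating one such sequence simulates a space-bounded Turing machine. Within this class, a postulate can therefore exclude universality only by enforcing Recalcitrance on linear orders.

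## 1 Introduction

A theory of iterated belief change describes how an agent processes an unbounded stream of information, and so it also describes a computing device. Sauerwald and Beierle (2022) showed that this device can be Turing complete under the postulates of Darwiche and Pearl (1997). For each Turing machine they construct an operator that keeps the tape in a numerical rank and has the transition table built in. They close by asking how iteration postulates can restrict computational power, for instance in models of human reasoning.

Their construction leaves open whether an ordinary operator can compute, when its only memory is a plausibility order. Complexity results for particular operators (Liberatore 1997, 2021; Schwind et al. 2020) concern inference from inputs given as formulas, where deduction is already hard. Liberatore (2025) determines which orders various operators can reach from a known order. Computing requires more, because one sequence of inputs has to work for all data.

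In this paper, we answer the question for operators on total preorders that are language independent and disregard remote worlds. We prove that **a single violation of Recalcitrance, in a single linear order, makes such an operator universal**. The operator is given in advance, the inputs do not depend on the data, and the results are read from the agent's beliefs. Without such a violation the operator is lexicographic on linear orders, and it cannot even negate a stored bit in place. In particular, natural and restrained revision are universal.

The closest classification result is due to Chandler and Booth (2019). They show that neutrality and two independence conditions leave exactly natural, restrained and lexicographic revision; Glaister (1998) had characterised the last of these by a stronger independence condition. Our conditions are in the same spirit, but they admit continuum many operators, including uncomputable ones. The proof therefore has to extract logic gates from an arbitrary violation. The negative half of the dichotomy is the familiar idempotence of the product of ordered partitions (see Brown 2000).

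## 2 Formal Background

We identify a consistent propositional formula with its nonempty set of models, called an *input*. Any finite set may serve as the set of worlds.

A *state* is a total preorder $\preceq$ on the worlds, with strict part $\prec$ and indifference $\sim$. We write it as its sequence of levels, with the most plausible level first, or *on top*. For example, $x(yz)$ has the levels $\{x\}$ and $\{y,z\}$. A state is *linear* if all its levels are singletons. For states $P,Q$ on disjoint sets, $PQ$ consists of the levels of $P$ followed by those of $Q$, and $P$ is an *initial segment* of $PQ$.

The first level $[\![P]\!]$ is the set of models of the agent's beliefs. The *comparison* of $x$ and $y$ is whichever of $x\prec y$, $x\sim y$, $y\prec x$ holds.

## 3 Revision Methods in the Darwiche-Pearl Framework

We use the postulates of Alchourrón, Gärdenfors and Makinson (1985) and of Darwiche and Pearl (1997) in their semantic form.

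**Definition 1.** A *revision method* assigns to every state $P$ and input $A$ a state $P\star A$ on the same worlds, such that:

- **(AGM)** $[\![P\star A]\!]=\min(A,P)$.
- **(CR1)** Comparisons between worlds in $A$ are unchanged.
- **(CR2)** Comparisons between worlds outside $A$ are unchanged.
- **(CR3)** If $x\in A$, $y\notin A$ and $x\prec y$ in $P$, then $x\prec y$ in $P\star A$.
- **(CR4)** The same holds with $\preceq$ in place of $\prec$.
- **(LI)** For every surjection $f$ from a finite set onto the worlds of $P$, we have $f^{-1}(P)\star f^{-1}(A)=f^{-1}(P\star A)$, where preimages are taken level by level.
- **(IR)** If $P$ has the set of worlds $X$ and $A\cap X\neq\emptyset$, then the restriction of $PQ\star A$ to $X$ is $P\star(A\cap X)$.

*Language independence* (LI) says that nothing changes when worlds are renamed, or are split by distinctions on which state and input are silent. In particular, a method is determined by its behaviour over propositional signatures. *Irrelevance of remote worlds* (IR) says that additional possibilities, less plausible than all present ones, do not affect how the present ones are reordered.

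The following are revision methods.

- *Natural revision* (Boutilier 1996) moves $\min(A,P)$ to the top and changes nothing else.
- *Restrained revision* (Booth and Meyer 2006) also breaks ties in favour of $A$.
- *Lexicographic revision* (Nayak 1994) moves all of $A$ ahead of its complement.
- The ranking rule of Darwiche and Pearl is a method when it is applied to level numbers and only the resulting preorder is kept. This method can create ties.
- For any $D\subseteq\mathbb N$, revise lexicographically if the number of the first level meeting $A$ is in $D$, and naturally otherwise. This gives continuum many methods.

The dividing line will be *Recalcitrance* (Nayak, Pagnucco and Peppas 2003):

- **(Rec)** If $x\in A$ and $y\notin A$, then $x\prec y$ in $P\star A$.

By (CR1) and (CR2), a revision satisfies (Rec) exactly if it is lexicographic.

## 4 Universality

In this section, we define computation by revision, construct gates from an arbitrary violation of (Rec), and assemble them into a machine.

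### 4.1 Computing by Revision

A *program* $\sigma$ is a finite sequence of inputs, and $P\star\sigma$ is the result of revising by them in order. A *register* is a pair of worlds $x_i,y_i$. It holds 1 in the order $C_i(1)=x_iy_i$ and 0 in the order $C_i(0)=y_ix_i$. With $c$ further worlds, $a\in\{0,1\}^n$ is represented by the linear state

$$P_a=r_1\cdots r_c\;C_1(a_1)\cdots C_n(a_n).$$

A *straight-line program* is a sequence of instructions $a_i:=\mathrm{NAND}(a_j,a_k)$. It computes a map $F:\{0,1\}^n\to\{0,1\}^n$.

**Definition 2.** A method is *universal* if there are constants $c,d$ with the following property. For every straight-line program with $n$ registers and $s$ instructions, computing $F$, there is a program $\sigma_F$ of at most $d(n+s)$ inputs, each containing at most $d$ worlds, such that

$$P_a\star\sigma_F=P_{F(a)}\qquad\text{for all }a\in\{0,1\}^n.$$

Revision by $\{x\}$ moves $x$ to a new first level and changes nothing else, by (AGM) and (CR2). We call this *promoting* $x$. Promotions load $P_a$ as an initial segment from any prior state. Revision by $\{x_i,y_i\}$ displays register $i$ in the agent's beliefs and alters the value of no register. Thus loading and reading are themselves revisions.

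**Example.** Let $b$ be a further world, and apply natural revision to $P_a$ with the inputs $\{x_1,y_1\}$, $\{x_2,y_2\}$, $\{b\}$, $\{x_1,y_1,x_2\}$. Afterwards $x_1\prec b$ holds exactly if $a_1=1$ and $a_2=0$.

### 4.2 Patterns

Given an input, we call its worlds *marked*. The *pattern* of a state has one letter for each level: $1$ if the whole level is marked, $0$ if none of it is, and $\mathsf m$ otherwise. Words without $\mathsf m$ are *binary*.

**Proposition 3.** Let $P$ be an initial segment of a state.

(a) The posterior comparison of two worlds of $P$ depends only on the pattern of $P$, the positions of their levels, and whether they are marked.

(b) If $A$ contains only worlds of $P$, then $PQ\star A=(P\star A)Q$.

*Proof.* (a) If no world of $P$ is marked, use (CR2). Otherwise discard the rest of the state by (IR), and apply (LI) to the map that identifies worlds with the same level and marking. (b) This follows from (IR), (CR2) and (CR3). ∎

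**Definition 4.** Consider an initial segment with pattern $u1$. Let $z$ belong to its last level, and let $b$ be a most plausible unmarked world in it. The word $u$ *passes*, *ties* or *blocks* according to whether $z\prec b$, $z\sim b$ or $b\prec z$ after the revision. If there is no such $b$, then $u$ passes. A word *fails* if it does not pass.

This is well defined by Proposition 3.

**Proposition 5.**

(a) Every word $0^r$ passes.

(b) If $u$ fails, then every word $u1u'$ blocks.

(c) If $u$ passes, then $z$ ends strictly ahead of all unmarked worlds.

(d) (Rec) holds in all linear states if and only if all binary words pass.

*Proof.* Part (a) follows from (AGM). For (b), any marked world $z'$ behind $z$ satisfies $b\preceq z\prec z'$ afterwards, by (CR1). Part (c) follows from (CR2) and (CR3), and (d) follows from (c). ∎

### 4.3 Simulation Machinery

Throughout this subsection, $\star$ violates (Rec) in some linear state. Fix a shortest failing binary word $w$. It contains both letters, and we fix a factorisation $w=p'1q'$.

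A *block* is a family of states on the same worlds, indexed by *runs*. There are two runs for one unknown bit and four runs for two bits. A program must be the same in all runs.

A pair of worlds *distinguishes* a two-run block if its comparison differs between the runs. A *cell* is a block consisting of just a distinguishing pair. It is *strong* if it is $xy$ in one run and $yx$ in the other, and *weak* if it is tied in one run. In a given run, the first world of a strong cell is its *winner* $W$, and the other is its *loser* $L$.

A *pad* is a linear state of *scratch* worlds that is the same in all runs. To *put a binary word $p$ on top* means to promote $|p|$ scratch worlds, which will be marked according to $p$.

We write $S\Rightarrow S'$ if, for every pad $R$, there are a pad $R'$ and a program that turn $RSR'$ into a pad followed by a copy of $S'$. It suffices to make the restriction to some fixed set of worlds a copy of $S'$, since all other worlds can then be promoted. We may also lengthen $R$ by promoting worlds of $R'$, and extend $S$ downwards by worlds of $R'$. By Proposition 3(b), the relation $\Rightarrow$ is transitive and its programs leave everything beneath $R'$ untouched.

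Our first task is to bring a bit to the top from an arbitrary depth, where we know nothing about the method's behaviour beyond the postulates.

**Proposition 6 (Fetching).** There is a constant $K$ with the following property. Let $\{x,y\}$ distinguish a two-run block $S$, and let $T$ be a pad of length $K$. Then some program turns $TS$ into $T'CS^-$, where $T'$ is a pad of length $K$, $C$ is a cell, and $S^-$ is $S$ without $x,y$.

The program begins with $\{x,y\}$ and mentions only $x$, $y$ and worlds of $T$. It is chosen from a fixed finite list according to the outcome of this first revision.

*Proof.* Let $p1q$ be a failing binary word with as few ones as possible, so that $p0q$ passes. Set $k=|w|+|p1q|$ and $K=2k$, and write $T=t_1\cdots t_K$. Worlds to be put on top are taken from the last $k$ worlds of $T$.

Call a world *high* if it is strictly ahead of all of $S^-$. No world of $S^-$ is ever marked. Hence $S^-$ keeps its order, and high worlds stay high. It suffices to find a distinguishing pair in $T\cup\{x,y\}$ that is high in both runs, and then to promote the other $K$ of these worlds.

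Revise by $\{x,y\}$. If $x,y\preceq t_K$ in both runs, this pair will do. Otherwise name the worlds and runs so that $t_K\prec x$ in run 1. Then run 1 begins with $yT$. In run 0 we have $x\preceq y$, so $x$ is in the first level. If $t_1\preceq y\preceq t_K$ in run 0, the pair $\{y,t_1\}$ will do. Three cases remain.

*Run 0 begins with $xT$.* Put $p$ on top, mark $x$ but not $y$, and mark $t_1,t_2,\ldots$ according to $q1$. The patterns of runs 0 and 1 begin with $p1q1$ and $p0q1$. Let $z=t_{|q|+1}$, and let $b$ be the first unmarked world of run 0, which belongs to $T$. After the revision, $b\preceq z$ in run 0 and $z\prec b$ in run 1.

*Run 0 begins with $(xy)T$.* Use the same scratch worlds and markings, with the same $b,z$, and mark exactly one of $x,y$. For either choice, the pattern of run 0 begins with $p\mathsf mq1$, so the comparison of $b,z$ in run 0 is the same. In run 1 the choices give $p0q1$ and $p1q1$, and hence different comparisons. So one choice makes $\{b,z\}$ distinguishing.

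*Run 0 begins with $xyT$.* Put $p'$ on top, mark $x$, and mark $y,t_1,t_2,\ldots$ according to $q'1$. Let $z$ be the world corresponding to the final $1$, and let $b$ be the first unmarked world of run 0. The patterns begin with $w1$ and $p'q'1$. Since $p'q'$ is shorter than $w$, it passes, and so $\{b,z\}$ distinguishes. Both worlds belong to $T\cup\{y\}$ and are high in both runs. ∎

If a longer pad is available, we use its first $K$ worlds as $T$. The surplus then ends up directly beneath $C$.

A *threshold* is a binary word $v$ such that $v$ passes and $v1$ fails. It is *strict* if $v1$ blocks, and *tying* otherwise. The word $0$ is a strict threshold of natural revision and a tying threshold of the Darwiche-Pearl rule. Thresholds need not exist. For example, there is none for the method that ignores inputs already believed and is lexicographic otherwise.

We say that the method *raises* if, for every $j$, the word $0^r1^j$ passes for infinitely many $r$. In that case we can *raise* any block $S$, that is, make it an initial segment. To do so, let $j$ be its number of worlds, lengthen the pad above it to such an $r$, and revise by all of $S$. By Proposition 5(b) and (c), all of $S$ overtakes the pad.

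If the method does not raise, let $j$ be least such that $0^r1^j$ passes for only finitely many $r$. Then $j\geq1$, and $0^r1^{j-1}$ is a threshold for infinitely many $r$.

**Proposition 7 (Selection).** If a threshold exists, then one of the following holds.

- *Strict selection:* for every block $S$, we have $S\Rightarrow S^+$, where $S^+$ has one new world $b$ as a new second level in every run.
- *Tying selection:* the same holds, except that $b$ joins the second level in each run where $S$ has one.

If the method does not raise, the selection can be taken to use thresholds $0^r1^{j-1}$ of the corresponding kind, with $r$ arbitrarily large.

*Proof.* We arrange that $S$ is preceded by exactly $|v|$ scratch worlds, for a threshold $v$ of a fixed kind. If the method raises, fix any threshold $v$, raise $S$ and put $v$ on top. Otherwise infinitely many thresholds $0^r1^{j-1}$ are of the same kind, and we lengthen the pad to fit one of them.

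Mark the scratch worlds according to $v$, mark all of $S$, and let $b$ be the first unmarked world. The order within $S$ is preserved. Its first level overtakes $b$, because $v$ passes. Its second level ends behind $b$ or tied with $b$, according to the kind of $v$. ∎

We can now construct the gates.

**Proposition 8 (Gates).**

- **(G1)** For every cell $C$ there is a strong cell $C'$ with $C\Rightarrow C'$.
- **(G2)** For a strong cell $C$ there is a block $S$ with two disjoint distinguishing pairs such that $C\Rightarrow S$.
- **(G3)** Let $C_1,C_2$ be strong cells for two independent bits. For some pad $Q$, we have $C_1QC_2\Rightarrow D$, where $D$ has two worlds, whose comparison is the same in three runs and different in the fourth.

*Proof.* We denote the worlds of $C$ by $x,y$, those of $C_i$ by $x_i,y_i$, and the winner and loser of $C_i$ by $W_i,L_i$. By Proposition 7, there are three cases.

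**Case 1: there is no threshold.**

Appending $1$ to a passing binary word now gives a passing word. Hence all words $0^r1^j$ pass. We can therefore raise any block that occupies consecutive levels, whatever lies ahead of it.

Sort $w$ into the form $0^r1^j$ by swaps of adjacent letters. Some swap connects a failing word with a passing one. Appending $1$ to both, we obtain words

$$\{u,u'\}=\{p01q,\;p10q\}$$

such that $u1^i$ passes and $u'1^i$ blocks for all $i\geq0$.

Given a cell $C$ and a block $Z$, raise $Z$, put $q$ on top, raise $C$, and put $p$ on top. Mark all of $Z$ and exactly one world of $C$. The first unmarked world $b$ is the same in all runs. If $C$ is strong, the pattern ahead of $Z$ is $u$ or $u'$, depending on its bit. After the revision, the restriction to $b$ and $Z$ is accordingly $Zb$ or $bZ$. We say that $b$ *crosses $Z$ under the control of $C$*.

(G1) Let $C$ be weak, and use the same arrangement. In the tied run the pattern ahead of $Z$ is $p\mathsf mq$. In the other run it is $u$ or $u'$, as we choose.

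If $p\mathsf mq$ passes, choose $u'$, and let $Z$ be one scratch world $z$. If it fails, choose $u$, and let $Z$ be a pad $z'z$; here $p\mathsf mq1$ blocks while $u1$ passes. In both cases $\{b,z\}$ becomes a strong cell.

(G2) Let a world $e$ cross a pad $Z$ of length $|q'|+2$, whose last two worlds are $z,t$. Raise the resulting block, which is $eZ$ or $Ze$, and put $p'$ on top. Mark $e$, and mark $Z$ according to $q'11$.

The patterns begin with $w11$ and $p'q'11$. Let $b$ be the first unmarked world in the former run. Then $\{b,z\}$ distinguishes, because $w$ fails and $p'q'$ passes. The disjoint pair $\{e,t\}$ still distinguishes, by (CR1).

(G3) Let $Q$ be empty. Let $e_2$ cross a pad $Z$ of length $|w|-1$ under the control of $C_2$. Then let $e_1$ cross the resulting block under the control of $C_1$. After raising, the four runs begin with

$$e_1e_2Z,\qquad e_1Ze_2,\qquad e_2Ze_1,\qquad Ze_2e_1.$$

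Mark these worlds so that the first of these runs has pattern $w1$. Let $b$ be its first unmarked world, and let $z$ be the last world of $Z$. In this run we obtain $b\preceq z$. In the other three, fewer than $|w|$ worlds precede $z$, so we obtain $z\prec b$.

**Case 2: strict selection is available.**

(G1) The first levels of $C$ differ between the runs, so some world lies in exactly one of them. After selection, that world and $b$ form a strong cell.

(G2) Selecting twice gives $Wb'bL$. Both $\{x,b\}$ and $\{y,b'\}$ distinguish.

(G3) It suffices to obtain a block in which a particular world $e$ is in the first level in exactly one run. Selection then gives $e\prec b$ in that run and $b\prec e$ in the others.

*Suppose that the method raises.* All words $w10^s$ block. For a suitable $s$, the sorted rearrangement $0^r1^j$ of this word passes. Hence there are words $\{u,u'\}=\{p01q,p10q\}$ such that $u'$ blocks and $u$ does not.

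Take $|Q|=|q|$, raise $C_1QC_2$, and put $p$ on top. Mark $Q$ according to $q$, and mark $x_1,x_2,y_2$. The first unmarked world $b$ is the same in all runs. The pattern ahead of $C_2$ is $u$ or $u'$, depending on the first bit, and afterwards $W_2\preceq b$ holds exactly if it was $u$. Thus $x_2$ is in the first level of the restriction to $\{b,x_2,y_2\}$ exactly if the pattern was $u$ and $x_2=W_2$.

*Suppose that the method does not raise.* Take $|Q|=j$, and choose a strict threshold $v=0^r1^{j-1}$ with $r\geq|R|+3$. Let $\ell$ be the number of levels obtained when a linear state of $r$ worlds is revised by its last two. Only the loser can enter a tie, so $\ell\in\{r-1,r\}$.

By promotions, arrange that $r-2$ scratch worlds precede $C_1$ and that $Q$ is shortened to length $(r-\ell)+(j-1)$. Revise by $\{x_1,y_1\}$. In every run, $W_1$ is now alone on top and exactly $\ell$ levels precede $Q$.

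Next revise by $x_2,y_2$ together with the last $j-1$ worlds of $Q$. The pattern begins with $v11$, and the first unmarked world is $W_1$. We obtain

$$W_2\prec W_1\prec L_2\qquad\text{and}\qquad W_1\prec L_1.$$

Thus $x_1$ is in the first level of the restriction to $\{x_1,y_1,x_2\}$ exactly if $x_1=W_1$ and $x_2=L_2$.

**Case 3: tying selection is available.**

(G1) Let $C$ be $(xy)$ in run 0 and $xy$ in run 1. Append a scratch world $t$ and select. This gives $(xy)(bt)$ in run 0 and $x(yb)t$ in run 1.

Apply Proposition 6 to $\{x,y\}$. We obtain a cell $C'$ above the cell $\{b,t\}$, with as much scratch between them as we wish. If $C'$ is strong, we are done.

If $C'$ is tied in run 1, select on it. The world that was second in run 0 forms, with the new world, a weak cell tied in run 0. So in the remaining cases we obtain a block that is

$$(x'y')(bt)\ \text{ in run 0},\qquad x'y'bt\ \text{ in run 1}.$$

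Select with a new world $b_1$, and restrict to $\{b_1,b,t\}$. This gives $(b_1bt)$ in run 0 and $b_1bt$ in run 1. Select again with a new world $b_2$. Now $t\prec b_2$ in run 0 and $b_2\prec t$ in run 1.

(G2) Selecting twice gives $W(Lbb')$. Both $\{x,b\}$ and $\{y,b'\}$ distinguish.

(G3) Let $Q$ be empty. Selection on $C_1C_2$ gives $W_1(L_1b)C_2$. Drop $y_1$. The block is then $x_1bC_2$ if $x_1=W_1$, and $(x_1b)C_2$ otherwise. Select again with a new world $b'$. We obtain $b'\sim x_2$ if $x_1=L_1$ and $x_2=W_2$, and $b'\prec x_2$ in the other three runs. ∎

### 4.4 Main Theorem

We now combine the gates into a machine whose memory can be reused indefinitely.

**Theorem 9.** For every revision method $\star$, exactly one of the following holds.

1. The method satisfies (Rec) in all linear states. In this case $P\star\sigma\star\sigma=P\star\sigma$ for every linear $P$ and every program $\sigma$.
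2. The method is universal. In this case $\sigma_F$ can be chosen to begin with $\{x_1,y_1\}$, and it can be constructed in time polynomial in $n+s$ with $\star$ as an oracle.

*Proof.* Suppose that (Rec) holds in all linear states. Then linear states remain linear. After a program $\sigma$, the comparison of two worlds is decided by the last input containing exactly one of them, and it is unchanged if there is no such input. This gives the stated identity. The identity rules out a program for $a_1:=\mathrm{NAND}(a_1,a_1)$, so the method is not universal.

Now suppose that (Rec) fails in some linear state. By (G1), after enlarging $K$ we may assume that the cell delivered by Proposition 6 is strong. Indeed, we fetch with the original constant, use the surplus pad as $R'$ in (G1), and promote the remaining scratch worlds.

A *memory* is a pad followed by a stack of strong cells. Although a memory has many runs, Proposition 6 applies to it. Two runs that agree on the bit to be fetched differ only by exchanges of the two worlds within other strong cells. The fetching program mentions none of these worlds. By (LI), a program chosen for two representative runs therefore works in all runs, and it preserves the other cells.

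If the pad is longer than a suitable constant, we can perform the following operations. After each one we promote all scratch worlds, so that we have a memory again.

- **Discard** a cell by promoting its two worlds.
- **Negate** a cell by exchanging the roles of its worlds in our bookkeeping.
- **Copy** a cell. Fetch it, so that the surplus pad lies beneath it, and apply (G2). Keep only the two distinguishing pairs, and fetch them in turn. The intermediate blocks depend only on the copied bit, so the preceding argument applies to these fetches too.
- **Conjoin** two cells. Fetch the second, promote $|Q|$ surplus worlds, and fetch the first. This gives the arrangement of (G3). Negating the arguments beforehand if necessary, we may assume that the exceptional run is the one where both bits are 1. Then $D$ is a cell for their conjunction, and fetching it makes it strong.
- **Move** a bit onto any two prescribed worlds of the pad, in prescribed roles. Copy twice. One of the three resulting cells avoids both original worlds, and we discard the other two. The remaining cell occupies two worlds of the initial pad and is on top of the stack. By (LI), their positions in that pad do not depend on their names. So we first reorder the pad by promotions, placing the prescribed worlds in those positions.

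For a pad of bounded length, each operation uses boundedly many inputs of bounded size. It mentions only the pad and the cells concerned.

Start from $P_a$, with $c$ a sufficiently large constant. Call $x_i,y_i$ the *home* of register $i$. To execute $a_i:=\mathrm{NAND}(a_j,a_k)$, copy registers $j$ and $k$, conjoin one copy of each, negate the result, and discard the old register $i$.

At most three registers are now away from home. Move them to pad worlds among $r_1,\ldots,r_c$. Their home worlds then all lie in the pad, and we move them home. Throughout, there are at most $n+2$ cells, so the pad stays long enough. Each instruction thus costs a bounded number of inputs.

After the last instruction, move registers $n,n-1,\ldots,1$, in this order, away and home again. This restores the order of the stack. Finally promote $r_c,\ldots,r_1$. The state is exactly $P_{F(a)}$, and we have used $O(n+s)$ inputs.

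To make the program begin with $\{x_1,y_1\}$, start by fetching register 1 and returning it home. The gates are finitely many fixed programs. Every other choice in the construction requires only the evaluation of one revision in two runs. This proves the claim about the running time. ∎

The simulation of Turing machines follows. We consider deterministic machines with a one-sided tape and the head initially on its first square.

**Corollary 10.** Let the method $\star$ violate (Rec) in some linear state, and let $M$ be a Turing machine.

(a) For every $s$, over any signature with at least $\log_2s+O(1)$ variables, there is a program $\sigma$ of $O(s)$ inputs whose repetition simulates $M$ on all words for which $M$ uses at most $s$ squares. Each pass performs one step. After the first input of a pass, the first level is $\{x_1\}$ exactly if $M$ has halted.

(b) Over countably many worlds, one infinite sequence of inputs of bounded size simulates $M$ on all words, with no space bound. The sequence does not depend on the word, and it is computable if $\star$ is.

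*Proof.* Give each square a constant number of registers for its symbol, the head and control state, and intermediate values. Let register 1 be a halting flag. One step on $s$ squares, leaving halting configurations unchanged, is computed by a straight-line program of length $O(s)$. Theorem 9 gives (a).

For (b), store the initial tape in the infinite order $r_1\cdots r_cC_1C_2\cdots$. Proposition 3(b) defines revision of this order by finite inputs. Step $t$ involves only the first $t+1$ squares, so we concatenate the programs for these finite parts. ∎

For efficiently computable methods, the dichotomy is also a gap in complexity. Here states and inputs are given as explicit lists of worlds, so logical deduction plays no part.

**Corollary 11.** Let $\star$ be a method computable in polynomial time. Consider the problem of deciding, for a linear state $P$, a program $\sigma$, an input $A$ and a world $x$, whether $[\![P\star\sigma^t\star A]\!]=\{x\}$ for some $t\geq0$. This problem is in P if (Rec) holds in all linear states, and it is PSPACE-complete otherwise.

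*Proof.* In the first case only $t=0$ and $t=1$ need to be tested. In general there are only exponentially many states, so polynomial space suffices. For hardness, apply Corollary 10(a) to a polynomial-space machine, with register 1 recording acceptance, $A=\{x_1,y_1\}$ and $x=x_1$. By Theorem 9, the reduction runs in polynomial time. ∎

Finally, consider postulates that equate sequences of revisions. For distinct words $U,V$ over variables $X_1,\ldots,X_k$, the *law* $U=V$ says that $P\star U=P\star V$ whenever programs are substituted for the variables. Examples are $X^{m+1}=X^m$, which bounds the effect of repetition, and $XYX=YX$, which says that only the latest occurrence of a report matters.

**Corollary 12.** A method satisfies some law $U=V$ with $U\neq V$ in all linear states if and only if it satisfies (Rec) in all linear states.

*Proof.* In the first case of Theorem 9, the law $XX=X$ holds. In the second, take a finite automaton in which $U$ and $V$ lead from the initial state to different states. Encode its states in registers, and implement each letter $X_i$ by a program $\sigma_{F_i}$. The two sides of the law then differ in some register. ∎

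This yields an answer, for revision methods, to the question from which we started.

**Observation.** A set of postulates, of whatever form, excludes all universal revision methods if and only if every revision method satisfying it is lexicographic on linear states.

## 5 Conclusion

We showed that a language-independent Darwiche-Pearl method that disregards remote worlds is either lexicographic on linear states or universal. Thus Turing completeness requires neither numerical ranks nor a specially designed operator. The number of worlds has to grow with the space used, as it must when states are total preorders. Within this class, an agent's computational power cannot be limited by choosing a more cautious policy than lexicographic revision. It has to be limited through the language or the admissible inputs.

The assumptions delimit the result. Condition (IR) cannot simply be dropped. An operator that is natural on states with at most three levels and lexicographic otherwise satisfies all the other conditions, but falls under neither alternative. The theorem does not cover epistemic states richer than total preorders. Methods under the first alternative may also deviate from lexicographic revision when an input cuts through a level, and we have not classified what they can compute while such ties last.

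## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50(2):510–530.

Booth, R., and Meyer, T. 2006. Admissible and restrained revision. *Journal of Artificial Intelligence Research* 26:127–151.

Boutilier, C. 1996. Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic* 25(3):263–305.

Brown, K. S. 2000. Semigroups, rings, and Markov chains. *Journal of Theoretical Probability* 13(3):871–938.

Chandler, J., and Booth, R. 2019. Elementary iterated revision and the Levi identity. arXiv:1907.01224.

Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. *Artificial Intelligence* 89:1–29.

Glaister, S. M. 1998. Symmetry and belief revision. *Erkenntnis* 49(1):21–56.

Liberatore, P. 1997. The complexity of iterated belief revision. In *Proceedings of ICDT 1997*.

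Liberatore, P. 2021. On mixed iterated revisions. arXiv:2104.03571.

Liberatore, P. 2025. Iterated belief revision: From postulates to abilities. arXiv:2507.02319.

Nayak, A. C. 1994. Iterated belief change based on epistemic entrenchment. *Erkenntnis* 41:353–390.

Nayak, A. C.; Pagnucco, M.; and Peppas, P. 2003. Dynamic belief revision operators. *Artificial Intelligence* 146(2):193–228.

Sauerwald, K., and Beierle, C. 2022. Iterated belief change, computationally. arXiv:2202.08856.

Schwind, N.; Konieczny, S.; Lagniez, J.-M.; and Marquis, P. 2020. On computational aspects of iterated belief change. In *Proceedings of IJCAI 2020*.
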